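# The exact range of eventual convexity for separable chance constraints with independent generalized hyperbolic random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable chance constraints with independent generalized hyperbolic (GH) random variables and $(-r_i)$-concave right-hand sides are known to be eventually convex when each $r_i$ is below the corresponding tail index. We give a necessary and sufficient condition, valid for all GH parameters, for eventual convexity to hold for all such right-hand sides. The condition is that an explicit integer $\kappa$ vanishes, and it cannot be checked row by row. At confidence levels close to one, $\kappa$ also bounds the topology of the feasible set, for continuous data on a compact domain, and $O(\delta^{-\kappa/2})$ convex sets approximate the feasible set to within $\delta$ in probability. Examples show that both bounds are sharp outside an explicit family of degenerate systems, and in particular whenever the location parameters vanish.

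## 1 Introduction

We study the feasible set of the chance constrained optimization problem

$$\min c^\top x\quad\text{s.t.}\quad x\in M(p):=\{x\in X:\ \mathbb P(\xi\le g(x))\ge p\}.\tag{1}$$

Here $X\subseteq\mathbb R^N$ is convex, the components $\xi_1,\dots,\xi_m$ are independent, and each $g_i$ is $(-r_i)$-concave for some $r_i>0$.

Prékopa's theory [8] gives convexity at every level $p$ for log-concave distributions and concave $g_i$. Henrion and Strugarek [4] proved that $(-r_i)$-concavity suffices for $p$ close to one, provided that each density $f_i$ is $(r_i+1)$-decreasing. This means that $t^{r_i+1}f_i(t)$ is strictly decreasing for large $t$. Van Ackooij [10] and Laguel et al. [5] obtained more general sufficient conditions for this *eventual convexity*.

Zhang and Lisser [13, 14] treated GH distributions. Their result [14, Theorem 7] states that $M(p)$ is eventually convex if $r_i<a_i$ for all $i$, where $a_i\in(0,\infty]$ is the right tail index of $\xi_i$. It leaves open whether these inequalities are needed, and what happens when they fail.

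This paper answers both questions. We assign to each row an index $\iota_i\in[-\infty,\infty]$ and compute it for all GH parameters. It equals $+\infty$ when $r_i<a_i$ and $-\infty$ when $r_i>a_i$. When $r_i=a_i$, it depends on lower-order terms of the tail. Let $n$ be the number of rows with $\iota_i\le0$. With the conventions $1/(\pm\infty)=0$ and $1/0=-\infty$, put

$$S:=\sum_{i=1}^m\frac1{\iota_i},\qquad \kappa:=\begin{cases}n-1&\text{if }n=m\text{ or }S<0,\\ n&\text{otherwise.}\end{cases}\tag{2}$$

Our first result is that eventual convexity holds for all $X$ and $g$ if and only if $\kappa=0$. The range found in [14] can therefore be enlarged, and the larger range behaves differently. For every $m\ge2$, there is a system of $m$ rows that is not eventually convex although all its proper subsystems are. There are also systems built from two fixed rows whose best probability threshold tends to one as $m$ grows.

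Our second result describes $M(p)$ for arbitrary $\kappa$ and $p$ close to one. For compact $X$ and continuous $g$, it has the cohomology of a compact subset of $\mathbb R^\kappa$. For all $X$ and $g$, a union of $O(\delta^{-\kappa/2})$ convex sets fits between $M(p)$ and $M(p-\delta)$. Conversely, every compact subset of $\mathbb R^\kappa$ is a feasible set, and the order $\delta^{-\kappa/2}$ cannot be reduced. These two converses exclude the degenerate systems of Definition 5, for which we prove them with $\kappa-1$ in place of $\kappa$. No system with zero location parameters, as in [14, Theorem 7], is degenerate.

The closest methods come from mathematical economics. Debreu and Koopmans [3] and Crouzeix and Lindberg [2] characterized quasiconvex separable sums through convexity indices and the sum of their reciprocals. Our $\iota_i$ is a tail version of their index, and we borrow the quantity $S$ from them. We add the computation of the indices, the analysis of the case $S=0$, counterexamples at each sufficiently high level, and the bounds in terms of $\kappa$. The exponent $\kappa/2$ parallels Vavasis's bound [11] for quadratic programs with $\kappa$ negative eigenvalues, whose subdivision idea we use.

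Section 2 fixes the notation and Section 3 computes the index. Section 4 characterizes eventual convexity. Section 5 treats the nonconvex range, and Section 6 gives examples.

## 2 Fundamentals of separable GH constraints

**Definition 1.** We write $\xi\sim GH_1(\lambda,\chi,\psi,\mu,1,\varphi)$ if $\xi=\mu+\varphi W+\sqrt W Z$, where $Z$ is standard normal and $W>0$ is independent of $Z$ with density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$. Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$. The **tail index** of $\xi$ is

$$a:=\begin{cases}-2\lambda&\text{if }\psi=0,\ \varphi=0,\\ -\lambda&\text{if }\psi=0,\ \varphi>0,\\ \infty&\text{otherwise.}\end{cases}$$

The scale parameter is set to one because $\xi_i$ and $g_i$ can be divided by the same positive constant.

The density of $\xi$ is $f(t)=f_0(t-\mu)$. Put $\eta:=\sqrt{\chi+t^2}$ and $\Lambda:=\sqrt{\psi+\varphi^2}$, and let $K_\nu$ be the modified Bessel function of the third kind. If $\Lambda>0$, then [7]

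$$f_0(t)=\mathrm{const}\cdot e^{\varphi t}\eta^{\lambda-1/2}K_{\lambda-1/2}(\Lambda\eta).\tag{3}$$

The laws with $a<\infty$ are the Student and right-skewed Student laws [1], with

$$f_0(t)=\begin{cases}\dfrac{\Gamma(\frac{a+1}2)\,\chi^{a/2}}{\sqrt\pi\,\Gamma(\frac a2)}\,\eta^{-a-1}&\text{if }\varphi=0,\\[3mm] \dfrac{2(\chi/2)^a}{\sqrt{2\pi}\,\Gamma(a)}\,e^{\varphi t}\Big(\dfrac\varphi\eta\Big)^{a+1/2}K_{a+1/2}(\varphi\eta)&\text{if }\varphi>0.\end{cases}\tag{4}$$

**Definition 2.** A **row** is a GH law together with an exponent $r>0$. A **system** consists of $m$ rows with independent random variables. A map $g:X\to(0,\infty)^m$ is **admissible** if each $g_i$ is $(-r_i)$-concave, that is, if each $u_i:=g_i^{-r_i}$ is convex. The system is **eventually convex** if there is $p^*<1$ such that $M(p)$ is convex for all $p\in(p^*,1)$, all $N$, all convex $X\subseteq\mathbb R^N$ and all admissible $g$.

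Let $F_i$ be the distribution function of $\xi_i$. Allowing $g_i$ to vanish, as in [14], does not change this notion. Indeed, the set where all $g_i$ are positive is convex, and it contains $M(p)$ once $p>\max_iF_i(0)$.

Define the risk functions

$$h_i(u):=-\log F_i(u^{-1/r_i}),\qquad h_i(0):=0,\qquad H(v):=\sum_{i=1}^mh_i(v_i).$$

Each $h_i$ is continuous and strictly increasing, and it is smooth for small $u>0$. For a set $R$ of rows, $H_R$ denotes the sum over $i\in R$. Throughout, $\varepsilon:=-\log p$. By independence,

$$M(p)=\{x\in X:u(x)\in B_\varepsilon\},\qquad B_\varepsilon:=\{v\in[0,\infty)^m:H(v)\le\varepsilon\}.\tag{5}$$

Several lower bounds use one fixed **model instance**:

$$X=\{(z,t)\in\mathbb R^{m}\times\mathbb R:\ z_i\ge e^{-t}\text{ for all }i\},\qquad g_i(z,t)=z_i^{-1/r_i}.\tag{6}$$

This set $X$ is closed and convex, $g$ is admissible, and the projection of $M(p)$ to the $z$-space is $B_\varepsilon\cap(0,\infty)^m$.

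We use the following classical facts.

**Proposition 1.**

1. [12, Chapter 7] We have $K_\nu'(z)/K_\nu(z)\to-1$ as $z\to\infty$. For $a>0$, we have $K_{a+1/2}(z)=\sqrt{\pi/(2z)}\,e^{-z}R_a(1/z)$, where
$$R_a(w):=\frac1{\Gamma(a+1)}\int_0^\infty e^{-s}s^a\Big(1+\frac{sw}2\Big)^ads.$$
2. (Vietoris–Begle [9, Section 6.9]) A continuous surjection between compact metric spaces with contractible fibers induces isomorphisms in Čech cohomology.
3. (Whitney) Every closed subset of $\mathbb R^d$ is the zero set of a nonnegative $C^\infty$ function.

## 3 Convexity index of skewed GH distributions

In this section we fix one row and omit its subscript.

**Definition 3.** Put $\theta(u):=h''(u)/h'(u)^2$. The **index** of the row is $\iota:=\lim_{u\downarrow0}\theta(u)$.

With $t=u^{-1/r}$, differentiation gives

$$h'(u)=\frac{t^{r+1}f(t)}{rF(t)},\qquad \theta(u)=1+\frac{F(t)}{tf(t)}\Big(-\frac{tf'(t)}{f(t)}-r-1\Big).\tag{7}$$

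An $(r+1)$-decreasing density therefore has $\theta\ge1$ near zero, whereas convexity of $h$ only requires $\theta\ge0$. When $r=a$, the bracket in (7) tends to zero, so we need an expansion of the tail.

For $a<\infty$, set $D:=\chi\varphi/2$ and $\zeta:=1/\varphi$ if $\varphi>0$, and set $D:=\zeta:=0$ if $\varphi=0$. Define

$$b^\circ:=\frac{a(a+1)}2\zeta-D,\qquad b_2^\circ:=-\frac{a+1}2\chi-\frac{a(a+1)}4\zeta^2,\qquad b:=(a+1)\mu+b^\circ.$$

For $\varphi>0$ we also write $y:=\zeta/D=2/(\chi\varphi^2)$, and we note that $\chi=2D\zeta$.

**Lemma 2.** Let $a<\infty$. For large $t$, we have $f(t)=aA\,t^{-a-1}e^{L(1/t)}$, where $A>0$, the function $L$ is $C^\infty$ on an interval $[0,\tau_0]$, and

$$L(\tau)=b\tau+b_2\tau^2+b_3\tau^3+O(\tau^4),\qquad b_2=\frac{b^2-(b^\circ)^2}{2(a+1)}+b_2^\circ.\tag{8}$$

If $\varphi>0$, then $A=D^a/\Gamma(a+1)$. If $\varphi=0$, then $A=\sqrt\chi/\pi$ for $a=1$ and $A=\chi/4$ for $a=2$. If $\varphi>0$, $a=2$ and $b=0$, then

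$$b_2=-D^2\Big(\frac16+2y+3y^2\Big),\qquad b_3=D^3\Big(5y^3-\frac56y-\frac2{27}\Big).\tag{9}$$

*Proof.* First let $\mu=0$, and write $L_0$ for $L$. If $\varphi=0$, then (4) gives the values of $A$ and $L_0(\tau)=-\frac{a+1}2\log(1+\chi\tau^2)$. If $\varphi>0$, then (4) and Proposition 1(1) give

$$f_0(t)=\frac{D^a}{\Gamma(a)}\,\eta^{-a-1}e^{\varphi(t-\eta)}R_a(\zeta/\eta).$$

This yields the value of $A$, and

$$L_0(\tau)=-\frac{a+1}2\log(1+\chi\tau^2)-\frac{2D\tau}{1+\sqrt{1+\chi\tau^2}}+\log R_a\Big(\frac{\zeta\tau}{\sqrt{1+\chi\tau^2}}\Big).$$

Differentiation under the integral shows that $R_a$ is $C^\infty$ on $[0,\infty)$. With $k=a(a+1)/2$, it also gives $R_a(w)=1+kw+\frac12k(k-1)w^2+O(w^3)$. Hence $\log R_a(w)=kw-\frac12kw^2+O(w^3)$. In both cases we obtain

$$L_0(\tau)=b^\circ\tau+b_2^\circ\tau^2+b_3^\circ\tau^3+O(\tau^4)$$

for some $b_3^\circ$. For general $\mu$,

$$L(\tau)=-(a+1)\log(1-\mu\tau)+L_0\Big(\frac\tau{1-\mu\tau}\Big).$$

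This gives (8), together with $b_3=\frac{a+1}3\mu^3+b^\circ\mu^2+2b_2^\circ\mu+b_3^\circ$.

Now let $\varphi>0$ and $a=2$. Then $R_2(w)=1+3w+3w^2$, so $\log R_2(w)=3w-\frac32w^2+O(w^4)$. Therefore

$$b^\circ=3\zeta-D,\qquad b_2^\circ=-3D\zeta-\tfrac32\zeta^2,\qquad b_3^\circ=\tfrac12D^2\zeta-3D\zeta^2.$$

The equation $b=0$ means $\mu=D/3-\zeta$, and substitution gives (9). ∎

**Theorem 3.** The index exists for every row. It equals $+\infty$ if $r<a$ and $-\infty$ if $r>a$. If $r=a$, it is given by the following table.

| Case | $\varphi=0$ | $\varphi>0$ |
|---|---|---|
| $a<1$ | $1$ | $1$ |
| $a=1$ | $1+2\pi\mu/\sqrt\chi$ | $(2+4\mu\varphi)/(\chi\varphi^2)$ |
| $a>1,\ b>0$ | $+\infty$ | $+\infty$ |
| $a>1,\ b<0$ | $-\infty$ | $-\infty$ |
| $1<a<2,\ b=0$ | $1$ | $1$ |
| $a=2,\ b=0$ | $-5$ | $\frac23-4y-6y^2$ |
| $a>2,\ b=0$ | $-\infty$ | $-\infty$ |

*Proof.* If $a=\infty$, then (3) and Proposition 1(1) give $f'/f\to\varphi-\Lambda<0$. If $a<\infty$, then Lemma 2 gives $-tf'/f=a+1+\tau L'(\tau)$ with $\tau=1/t$. In both cases, $-tf'/f\to a+1$ and $tf\to0$. Thus (7) settles the case $r\ne a$.

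For $r=a$, formula (7) becomes

$$\theta(u)=1+\frac{F(1/\tau)\,e^{-L(\tau)}}{aA}\,\tau^{1-a}L'(\tau),\qquad \tau=u^{1/a}.\tag{10}$$

The limit is $1$ if $a<1$, and $1+b/A$ if $a=1$. If $a>1$ and $b\ne0$, it is infinite with the sign of $b$.

If $b=0$, then $b_2<0$ by (8), and $\tau^{1-a}L'(\tau)\sim2b_2\tau^{2-a}$. The limit is then $1$, $1+b_2/A$ or $-\infty$, according as $a<2$, $a=2$ or $a>2$. Lemma 2 gives the stated values. ∎

When $S=0$, we will also need the side from which $\theta$ approaches its limit. One family of rows requires separate treatment.

**Definition 4.** A row is **exceptional** if $\lambda=-2$, $\psi=0$, $\varphi>0$, $r=2$ and $\mu=\chi\varphi/6-1/\varphi<0$.

Equivalently, $\varphi>0$, $r=a=2$, $b=0$ and $y>1/3$. By Theorem 3, an exceptional row has $-\infty<\iota<-4/3$.

**Lemma 4.** The following statements hold for all sufficiently small $u>0$.

1. Suppose that $\iota>1$, or that $-\infty<\iota\le0$ and the row is not exceptional. Then $\theta(u)<\iota$.
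2. If $\iota>0$, then $h''(u)>0$. If $\iota\le0$, then $h''(u)<0$.
3. If $\iota$ is finite, then $h$ is $C^2$ up to $0$, with $h'(0)=A$ and $h''(0)=\iota A^2$.
4. If $\iota\le0$, then $\beta:=a/r\le1$, and there is a constant $C$ such that $h'(u)\le Cu^{\beta-1}$ and $|h''(u)|\le Cu^{\beta-2}$.

*Proof.* (1) The claim is trivial for $\iota=+\infty$. By Theorem 3, three cases remain.

If $r=a=1$, then $F(1/u)=1-Au+O(u^2)$. Equations (8) and (10) give

$$A\theta'(0)=2b_2-Ab-b^2=-\tfrac12(b+A)^2+\Big[\tfrac12\big(A^2-(b^\circ)^2\big)+2b_2^\circ\Big].$$

The square bracket equals $\chi/(2\pi^2)-2\chi$ if $\varphi=0$, and $-3D\zeta-\frac32\zeta^2$ if $\varphi>0$. Hence $\theta'(0)<0$.

If $r=a=2$, $b=0$ and $\varphi=0$, then $\mu=0$ and $F(u^{-1/2})=\frac12\big(1+(1+\chi u)^{-1/2}\big)$. Therefore

$$\theta(u)=-2-3\sqrt{1+\chi u}<-5.\tag{11}$$

If $r=a=2$, $b=0$, $\varphi>0$ and $y\le1/3$, then $b_3<0$ by (9). Both $F(1/\tau)$ and $e^{-L(\tau)}$ are $1+O(\tau^2)$. So (10) gives $\theta(u)=\iota+3b_3\tau/D^2+O(\tau^2)<\iota$.

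(2) This is immediate if $\iota\ne0$, and follows from (1) if $\iota=0$.

(3) A finite index forces $r=a$. Then $h'\to A$ by (7), and $h''=\theta h'^2\to\iota A^2$.

(4) Theorem 3 gives $r\ge a$. By (7) and Lemma 2, we have $h'=O(u^{\beta-1})$ and $\theta=O(u^{-\beta})$. ∎

## 4 Characterization of eventual convexity for separable chance constraints with skewed GH distributions

Fix a system and split its rows into the sets

$$P:=\{i:\iota_i>0\},\qquad G:=\{i:-\infty<\iota_i\le0\},\qquad E:=\{i:\iota_i=-\infty\}.$$

Put $I:=G\cup E$, so that $n=|I|$. Formula (2) distinguishes three cases:

- **(A)** $n<m$ and $S\ge0$, where $\kappa=n$;
- **(B)** $n<m$ and $S<0$, where $\kappa=n-1$;
- **(C)** $n=m$, where $\kappa=m-1$.

**Definition 5.** A system is **degenerate** if $S=0$, $2\le n<m$, and one of its rows is exceptional.

Choose $u_0>0$ such that Lemma 4 holds on $(0,u_0]$ for every row. We will decrease $u_0$ finitely many times, in a way that depends only on the system. For its final value, put

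$$\varepsilon_0:=\min_ih_i(u_0),\qquad p_0:=e^{-\varepsilon_0}.$$

For $p\in(p_0,1)$, we then have $B_\varepsilon\subset[0,u_0)^m$.

Write $s_i:=1/\theta_i$. By Lemma 4(2), $s_i(u)\to1/\iota_i$ as $u\downarrow0$, with the conventions of (2). At a point $v\in(0,u_0)^m$, the substitution $w_i=h_i'(v_i)z_i$ gives

$$\nabla H(v)^\top z=\sum_iw_i,\qquad z^\top\nabla^2H(v)z=q(w):=\sum_i\frac{w_i^2}{s_i(v_i)}.\tag{12}$$

The next lemma is the linear algebra behind the criteria in [2, 3].

**Lemma 5.** Let $s_i<0$ for $i\in I$ and $s_j>0$ for $j\in P$. Put $q(w)=\sum_iw_i^2/s_i$.

1. For every $K>0$,
$$q(w)+K\Big(\sum_iw_i\Big)^2\ge\sum_{i\in I}\frac{w_i^2}{s_i}+\frac{\big(\sum_{i\in I}w_i\big)^2}{1/K+\sum_{j\in P}s_j}.$$
2. Let $I\neq\emptyset$. The hyperplane $\sum_iw_i=0$ contains a subspace of dimension $|I|-1$ on which $q$ is negative definite. If $\sum_is_i>0$, it contains such a subspace of dimension $|I|$.

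*Proof.* For (1), write $\sum_Iw_i=\sum_iw_i-\sum_Pw_j$ and apply the Cauchy–Schwarz inequality.

For the first part of (2), take the vectors of the hyperplane that are supported on $I$. For the second part, let $(w_i)_{i\in I}$ be arbitrary, and put $w_j=-s_j\sum_Iw_i/\sum_Ps_l$ for $j\in P$. Then $\sum_iw_i=0$, and Cauchy–Schwarz gives

$$q(w)=-\sum_I\frac{w_i^2}{|s_i|}+\frac{(\sum_Iw_i)^2}{\sum_Ps_j}\le-\Big(1-\frac{\sum_I|s_i|}{\sum_Ps_j}\Big)\sum_I\frac{w_i^2}{|s_i|}.\qquad∎$$

**Lemma 6.** In case (B), put $R:=G\cup P$. There are $K,K'>0$ and a linear map $\Pi_0:\mathbb R^G\to\mathbb R^{|G|-1}$ such that, for $u_0$ small enough, the function

$$v\mapsto e^{KH_R(v)}+K'\|\Pi_0v_G\|^2$$

is convex on $[0,u_0]^m$.

*Proof.* Since $S<0$, the set $G$ is nonempty, and we can choose $\sigma'$ with

$$\sum_P\frac1{\iota_j}<\sigma'<\sigma:=\sum_G\frac1{|\iota_i|}\le\infty.$$

Take $K$ large and $u_0$ small, so that $1/K+\sum_Ps_j(v_j)\le\sigma'$ on $(0,u_0]^m$. Apply (12) and Lemma 5(1) to the rows in $R$. They show that the second derivative of $e^{KH_R}$ in a direction $z$ is at least $Ke^{KH_R}Q_v(z_G)$, where

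$$Q_v(z_G):=\sum_Gh_i''(v_i)z_i^2+\frac1{\sigma'}\Big(\sum_Gh_i'(v_i)z_i\Big)^2.$$

By Lemma 4(3), $Q_v$ depends continuously on $v$ up to $v=0$.

There is a vector $d\in\mathbb R^G$ with $Q_0(d)>0$. If some $\iota_i=0$, the $i$th unit vector will do. Otherwise take $d_i=1/(|\iota_i|A_i)$, which gives $Q_0(d)=-\sigma+\sigma^2/\sigma'>0$.

Let $\Pi_0$ have kernel $\mathbb Rd$. By compactness of the unit sphere, $Q_0+K_1\|\Pi_0\cdot\|^2$ is positive definite for some $K_1>0$. After decreasing $u_0$, the same holds with $Q_v$ in place of $Q_0$ throughout the box.

Choose $K'$ with $2K'\ge KK_1\max_{[0,u_0]^m}e^{KH_R}$. The stated function then has a positive semidefinite Hessian in the open box. It is convex on the closed box by continuity. ∎

**Proposition 7.** There is a linear map $\Pi:\mathbb R^m\to\mathbb R^\kappa$ such that $B_\varepsilon\cap\Pi^{-1}(w)$ is convex for all $w\in\mathbb R^\kappa$ and all $\varepsilon\in(0,\varepsilon_0)$.

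*Proof.* In case (A), take $\Pi v=v_I$. On a fiber, $H_I$ is constant and $H_P$ is convex on the box.

In case (B), take $\Pi v=(v_E,\Pi_0v_G)$. On a fiber, $H_E$ is constant and $e^{KH_R}$ is convex by Lemma 6.

In case (C), let the kernel of $\Pi$ be spanned by $(1,\dots,1)$. Each fiber is a line along which $H$ increases, so it meets $B_\varepsilon$ in a convex set. ∎

We now turn to the converse. Call $\bar v\in(0,u_0)^m$ a **$d$-saddle at level $\varepsilon$** if $H(\bar v)=\varepsilon$ and $\nabla^2H(\bar v)$ is negative definite on a $d$-dimensional subspace of $\nabla H(\bar v)^\perp$.

**Lemma 8.** Let $\kappa\ge1$ and let $u_0$ be small enough. Every level $\varepsilon\in(0,\varepsilon_0)$ has a $d$-saddle, where $d=\kappa$ if the system is not degenerate, and $d=\kappa-1\ge1$ if it is.

*Proof.* By (12) and Lemma 5(2), every point of $\{H=\varepsilon\}$ with positive coordinates is an $(n-1)$-saddle. This settles cases (B) and (C), as well as all degenerate systems.

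For a nondegenerate system in case (A), it suffices to find such a point with $\sum_is_i(\bar v_i)>0$. If $S>0$, this inequality holds on all of $(0,u_0]^m$ when $u_0$ is small.

Let $S=0$, so that no index is zero. We claim that some row $j$ satisfies the hypothesis of Lemma 4(1).

- If $G$ is empty, then $S=0$ forces $\iota_j=+\infty$ for every $j$ in the nonempty set $P$.
- If $G$ contains a row that is not exceptional, take that row.
- Otherwise $G$ contains an exceptional row, and nondegeneracy gives $n=1$. Then $\sum_P1/\iota_j<3/4$, so every $j\in P$ has $\iota_j>1$.

For this row, Lemma 4(1) and (2) give $s_j(u)>1/\iota_j$ on $(0,u_0]$.

The function $\sum_is_i(v_i)$ extends continuously to $[0,u_0]^m$. At the point where $\{H=\varepsilon\}$ meets the $j$th axis, its value is $s_j(v_j)-1/\iota_j>0$. Any sufficiently close point of $\{H=\varepsilon\}$ with positive coordinates is therefore an $n$-saddle. ∎

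**Lemma 9.** Suppose that the level $\varepsilon=-\log p$ has a $d$-saddle, with $d\ge1$.

1. Every compact set $Y\subset\mathbb R^d$ equals $M(p)$ for some closed ball $X\subset\mathbb R^d$ and some admissible $C^\infty$ map $g$.
2. For the model instance (6), there is $c_0>0$ with the following property. For every $\delta\in(0,p)$, the set $M(p)$ contains at least $c_0\delta^{-d/2}$ points, no two of which have their midpoint in $M(p-\delta)$. In particular, $M(p)$ is not convex.

*Proof.* Let $\bar v$ be the saddle, and let $T:\mathbb R^d\to\mathbb R^m$ be a linear isomorphism onto the associated subspace. Put $z_i(x)=\bar v_i+(Tx)_i$ for $i<m$. Near $x=0$, define the smooth function $z_m$ by the equation $H(z(x))=\varepsilon$.

The maps $Dz(0)$ and $T$ take values in $\nabla H(\bar v)^\perp$ and agree in their first $m-1$ coordinates. They are therefore equal. Differentiating the equation twice gives

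$$h_m'(\bar v_m)\,\nabla^2z_m(0)=-T^\top\nabla^2H(\bar v)\,T\succ0.$$

Hence there is a closed ball $X_0$ centered at the origin on which $z$ takes values in $(0,u_0)^m$ and $\nabla^2z_m$ is uniformly positive definite. By rescaling $x$, we may prescribe the radius of $X_0$.

(1) Take $X=X_0\supseteq Y$, and let $\omega\ge0$ be a smooth function with zero set $Y$. For small $\gamma>0$, the function $u_m:=z_m+\gamma\omega$ is convex on $X$. Put $u_i:=z_i$ for $i<m$, and $g_i:=u_i^{-1/r_i}$ for all $i$. Then $g$ is admissible. Since $h_m$ is strictly increasing, $H(u(x))\le\varepsilon$ holds exactly when $\omega(x)=0$.

(2) Let $x,x'\in X_0$. The midpoint of $z(x)$ and $z(x')$ agrees with $z(\frac{x+x'}2)$ in the first $m-1$ coordinates. Its last coordinate is larger by at least a fixed positive multiple of $\|x-x'\|^2$. As $h_m'$ is bounded below on the range of $z_m$, there is $c_1>0$ such that

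$$\exp\Big(-H\Big(\frac{z(x)+z(x')}2\Big)\Big)\le p-c_1\|x-x'\|^2.$$

The ball $X_0$ contains at least $c_0\delta^{-d/2}$ points at mutual distances greater than $\sqrt{\delta/c_1}$. For one sufficiently large $t$, the corresponding points $(z(x),t)$ have the required property. ∎

**Theorem 10.** For any system of independent GH rows, the following statements are equivalent.

1. The system is eventually convex.
2. For the model instance (6), $M(p)$ is convex for some sequence of levels $p\uparrow1$.
3. $\kappa=0$. Explicitly, $m=1$, or $n=0$, or $n=1$ and $S<0$.

*Proof.* Clearly (1) implies (2). If $\kappa\ge1$, then Lemmas 8 and 9(2) show that the model instance is nonconvex at every level $p\in(p_0,1)$. So (2) implies (3).

If $\kappa=0$, then $B_\varepsilon$ is convex for $\varepsilon<\varepsilon_0$ by Proposition 7. It also contains every nonnegative vector that lies below one of its points. Since each $u_i$ is convex, (5) shows that $M(p)$ is convex for $p\in(p_0,1)$. ∎

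**Corollary 1.** Consider $m\ge2$ identical rows with law $GH_1(\lambda,\chi,\psi,0,1,\varphi)$ and exponent $r$. The system is eventually convex if and only if $r<a$, or $r=a$ and one of the following conditions holds:

- $\varphi=0$ and $a<2$;
- $\varphi>0$ and $a\le1$;
- $\varphi>0$ and $\chi\varphi^2<a(a+1)$;
- $\varphi>0$, $\chi\varphi^2=a(a+1)$ and $a<2$.

In every other case, $\kappa=m-1$.

*Proof.* Here $n\in\{0,m\}$. Thus $\kappa=0$ if $\iota>0$, and $\kappa=m-1$ otherwise. Apply Theorem 3 with $\mu=0$. ∎

## 5 Feasible sets beyond the convex range

The next two theorems show that $\kappa$ measures how far convexity can fail.

**Theorem 11.** Fix a system and a level $p\in(p_0,1)$.

1. If $X$ is compact and convex and $g$ is continuous and admissible, then $M(p)$ has the Čech cohomology of a compact subset of $\mathbb R^\kappa$.
2. If $\kappa\ge1$ and the system is not degenerate, then every compact subset of $\mathbb R^\kappa$ equals $M(p)$ for some closed ball $X$ and some admissible $C^\infty$ map $g$.

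*Proof.* Part (2) follows from Lemmas 8 and 9(1). For part (1), consider the compact set

$$\mathcal Z:=\{(x,v)\in X\times B_\varepsilon:\ u(x)\le v\}.$$

The map $(x,v)\mapsto x$ sends $\mathcal Z$ onto $M(p)$. Since $H$ is increasing, the fiber over $x$ is star-shaped about $(x,u(x))$.

The map $(x,v)\mapsto\Pi v$ sends $\mathcal Z$ onto a compact set $Y\subset\mathbb R^\kappa$. Its fibers are convex, by Proposition 7 and the convexity of the $u_i$.

Applying Proposition 1(2) to both maps gives $\check H^*(M(p))\cong\check H^*(\mathcal Z)\cong\check H^*(Y)$. ∎

For $\kappa\ge1$, Alexander duality shows that a compact subset of $\mathbb R^\kappa$ has no cohomology in degrees $\kappa$ and higher. Under the assumptions of the theorem, the feasible set can thus be a sphere of dimension $\kappa-1$. It is never homeomorphic to a sphere of higher dimension, however large $N$ and $m$ are.

**Theorem 12.** Fix a system and a level $p\in(p_0,1)$. There are constants $c_0,C_0>0$ such that the following statements hold for all $\delta\in(0,p)$.

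1. For every convex $X$ and admissible $g$, there are convex sets $C_1,\dots,C_J$ with $J\le C_0\delta^{-\kappa/2}$ and
$$M(p)\subseteq C_1\cup\dots\cup C_J\subseteq M(p-\delta).\tag{13}$$
2. If the system is not degenerate, then for the model instance (6), every family of convex sets satisfying (13) has $J\ge c_0\delta^{-\kappa/2}$.

*Proof.* Part (2) is trivial for $\kappa=0$. For $\kappa\ge1$, each $C_j$ contains at most one of the points given by Lemmas 8 and 9(2).

For part (1), let $k\ge1$ be an integer. The implied constants below do not depend on $k$. We construct $O(k^\kappa)$ convex sets $V_j\subseteq B_{\varepsilon+O(k^{-2})}$ such that every point of $B_\varepsilon$ lies below a point of some $V_j$. The sets

$$C_j:=\{x\in X:\ u(x)\le v\text{ for some }v\in V_j\}$$

are then convex and cover $M(p)$. For a suitable $k=O(\delta^{-1/2})$, they are contained in $M(pe^{-\delta})\subseteq M(p-\delta)$, as required.

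*Subdivision.* For $i\in I$, divide $[0,u_0]$ at the knots $t_l=u_0(l/k)^{2/\beta_i}$, $0\le l\le k$. By Lemma 4(4), $h_i=O(k^{-2})$ on the first interval. For $l\ge1$, the interval $[t_l,t_{l+1}]$ has length $O(t_l/l)$. On this interval, $h_i$ has oscillation $O(t_l^{\beta_i}/l)$ and differs from its chord by $O(t_l^{\beta_i}/l^2)$. Consequently, on every interval, $h_i$ has oscillation $O(k^{-1})$ and exceeds its chord by at most $O(k^{-2})$.

*Case (A).* These subdivisions cut $[0,u_0]^m$ into $k^n$ cells. On each cell, replace every $h_i$ with $i\in I$ by its chord. This gives a convex function $\widetilde H$ with

$$\widetilde H\le H\le\widetilde H+O(k^{-2}).$$

Let $V_j$ be the part of the $j$th cell where $\widetilde H\le\varepsilon$.

*Case (C).* Use the same construction, but keep only the cells that meet $\{H=\varepsilon\}$. This suffices because every point of $B_\varepsilon$ lies below a point of that surface.

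Group the $k^m$ cells into chains whose multi-indices differ by multiples of $(1,\dots,1)$. There are at most $mk^{m-1}$ chains. Since $H$ is strictly increasing, the surface meets at most two cells of each chain. So we keep $O(k^{m-1})$ cells.

*Case (B).* Subdivide only the coordinates in $E$. In addition, cover $\Pi_0([0,u_0]^G)$ by $O(k^{|G|-1})$ cubes of side $1/k$. Requiring $\Pi_0v_G$ to lie in one of these cubes cuts the box into $O(k^{n-1})$ convex cells in total. Put

$$\Psi:=e^{KH_R}-e^{K(\varepsilon-H_E)}=e^{K(\varepsilon-H_E)}\big(e^{K(H-\varepsilon)}-1\big).$$

Fix a cell, and let $w$ be a corner of its cube. By Lemma 6, the function $e^{KH_R}+K'\|\Pi_0v_G-w\|^2$ is convex. On the cell, it differs from $e^{KH_R}$ by $O(k^{-2})$.

On the same cell, $H_E$ has oscillation $O(k^{-1})$ and is within $O(k^{-2})$ of an affine function. By Taylor's formula, $e^{K(\varepsilon-H_E)}$ is also within $O(k^{-2})$ of an affine function.

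Hence there is a convex function $\widetilde\Psi$ with $|\Psi-\widetilde\Psi|\le Ck^{-2}$ on the cell. Let $V_j$ be the part of the cell where $\widetilde\Psi\le Ck^{-2}$. It contains every point of the cell that belongs to $B_\varepsilon$. On $V_j$ we have

$$Ke^{K(\varepsilon-H_E)}(H-\varepsilon)\le\Psi\le2Ck^{-2},$$

so $H\le\varepsilon+O(k^{-2})$ there. ∎

**Remark 1.** Suppose that we minimize $c^\top x$ over each set $C_j$ in (13) and that the minima are attained. The best of these solutions is feasible at level $p-\delta$, and it costs no more than the optimal value of (1).

The lower bound also applies to mixed-integer convex formulations, by the midpoint argument of Lubin, Vielma and Zadik [6]. In such a formulation, two feasible points whose integer vectors agree modulo $2$ have a feasible midpoint. For the model instance of a nondegenerate system with $\kappa\ge1$, representing a set between $M(p)$ and $M(p-\delta)$ therefore takes at least $\frac\kappa2\log_2(1/\delta)-O(1)$ integer variables. In particular, $M(p)$ has no exact mixed-integer convex formulation.

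**Remark 2.** For degenerate systems, Lemmas 8 and 9 give Theorems 11(2) and 12(2) with $\kappa-1$ in place of $\kappa$. We do not close this gap. It does not affect Theorem 10.

## 6 Examples

**Example 1: convexity without an $(r+1)$-decreasing density.** Let all rows be standard Cauchy, that is, $GH_1(-\frac12,1,0,0,1,0)$, with $r=1$. The function $t^2f(t)$ is increasing, so the criterion of [4] does not apply. However,

$$h'(u)=\frac1{(1+u^2)(\pi-\arctan u)}$$

increases as long as $2u(\pi-\arctan u)\le1$, and in particular on $[0,1/(2\pi)]$.

If $p\ge0.95$, every feasible point satisfies $u_i\le\tan(\pi/20)<1/(2\pi)$. Thus $M(p)$ is convex for all $p\ge0.95$, all $m$ and all admissible $g$.

The same level works for every $r<1$, because $(-r)$-concavity then implies $(-1)$-concavity. By comparison, the threshold in [14, Theorem 7] is $F\big(\sqrt{(1+r)/(1-r)}\big)$, which tends to one as $r\uparrow1$.

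**Example 2: the number of rows matters.** Fix an integer $k\ge1$. In Example 1, shift the first random variable by

$$\mu_1=-\frac{1+1/k}{2\pi}.$$

By Theorem 3, $\iota_1=-1/k$ and $\iota_i=1$ for $i\ge2$. Hence $S=m-1-k$, and Theorem 10 shows that the system is eventually convex if and only if $m\le k$.

For $m=k+1$, every proper subsystem is eventually convex, but the whole system is not. Eventual convexity therefore cannot be certified by checking it on all subsystems of a bounded size.

**Example 3: the threshold must depend on $m$.** Let the first row have law $GH_1(-1,1,0,0,1,0)$ and $r_1=2$. Let the other $m-1\ge1$ rows have law $GH_1(-a,\chi,0,0,1,\varphi)$ and exponent $a$, where $a>1$, $\varphi>0$ and $\chi\varphi^2<a(a+1)$. Then $\iota_1=-5$ and $\iota_i=+\infty$ for $i\ge2$. The system is eventually convex for every $m$.

We claim that the best threshold $p_m^*$ in Definition 2 satisfies

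$$1-p_m^*\asymp m^{-1/(a-1)}\qquad(m\to\infty).\tag{14}$$

By (7), (10) and (11), there is $u_0>0$, independent of $m$, such that on $(0,u_0]$

$$h_i(u)\asymp u\ \ (i\ge1),\qquad -\tfrac15<s_1(u)\le-\tfrac16,\qquad s_i(u)\asymp u^{1-1/a}\ \ (i\ge2).$$

Let $\varepsilon<\min_ih_i(u_0)$. Then $B_\varepsilon$ lies in a convex set $\Omega=\{v\in[0,u_0]^m:\sum_iv_i\le C\varepsilon\}$. On $\Omega$, Hölder's inequality gives

$$\sum_{i\ge2}s_i(v_i)\le C'm^{1/a}\varepsilon^{1-1/a}.$$

This is at most $1/10$ when $\varepsilon m^{1/(a-1)}$ is small enough. Lemma 5(1) with $K=15$ then gives

$$q(w)+15\Big(\sum_iw_i\Big)^2\ge\Big(\frac1{s_1}+6\Big)w_1^2\ge0.$$

So $e^{15H}$ is convex on $\Omega$. It follows that $B_\varepsilon$ is convex, and hence so is $M(p)$.

Conversely, take the point $\bar v$ with $h_i(\bar v_i)=\varepsilon/m$ for all $i$. It satisfies

$$\sum_is_i(\bar v_i)\ge c'(m-1)(\varepsilon/m)^{1-1/a}-\tfrac15.$$

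This is positive when $\varepsilon m^{1/(a-1)}$ is large enough. Then $\bar v$ is a $1$-saddle by Lemma 5(2), and the model instance is nonconvex by Lemma 9(2). This proves (14).

In [4, 14], the threshold is a maximum of quantities computed one row at a time. By (14), no formula of that form covers the full range of eventual convexity.

## 7 Conclusion

For independent GH rows, eventual convexity for all $(-r_i)$-concave right-hand sides is equivalent to $\kappa=0$. With at least two rows, no exponent may exceed its tail index. Equality is possible, and it is governed by the indices of Theorem 3 and the sum of their reciprocals. For nondegenerate systems at high confidence levels, $\kappa$ also determines the possible cohomology of the feasible sets, for continuous data on compact domains, and the worst-case order of the number of convex sets needed to approximate them.

## References

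[1] K. Aas and I. H. Haff. The generalized hyperbolic skew Student's t-distribution. *Journal of Financial Econometrics* 4 (2006), 275–309.

[2] J.-P. Crouzeix and P. O. Lindberg. Additively decomposed quasiconvex functions. *Mathematical Programming* 35 (1986), 42–57.

[3] G. Debreu and T. C. Koopmans. Additively decomposed quasiconvex functions. *Mathematical Programming* 24 (1982), 1–38.

[4] R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Computational Optimization and Applications* 41 (2008), 263–276.

[5] Y. Laguel, W. van Ackooij, J. Malick and G. Matiussi Ramalho. On the convexity of level-sets of probability functions. *Journal of Convex Analysis* 29 (2022), 411–442.

[6] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research* 47 (2022), 720–749.

[7] A. J. McNeil, R. Frey and P. Embrechts. *Quantitative Risk Management*. Princeton University Press, 2005.

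[8] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.

[9] E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

[10] W. van Ackooij. Eventual convexity of chance constrained feasible sets. *Optimization* 64 (2015), 1263–1284.

[11] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57 (1992), 279–311.

[12] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd edition. Cambridge University Press, 1944.

[13] H. Zhang and A. Lisser. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153, 2025.

[14] H. Zhang and A. Lisser. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403, 2026.
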